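\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{An Elementary Proof of the Barrier Optimality Criterion\\ for Risk Models with Surplus-Dependent Premiums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marciniak and Palmowski gave a necessary and sufficient condition for a finite dividend barrier to be optimal in a compound Poisson risk model with a surplus-dependent premium and a penalty at ruin. We give an elementary proof of their criterion, together with the verification theorem and the barrier formula on which it rests. Sufficiency comes from a deterministic inequality for the running maximum of the surplus between two claims. Necessity comes from a single competing strategy, which keeps the surplus constant until the first claim. The proof uses no martingales, It\^o formula, smoothing or dynamic programming principle. It assumes a positive discount rate, a positive continuous premium rate under which the surplus does not explode, and a non-positive penalty whose expectation at a claim is uniformly bounded.
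\end{abstract}

\noindent\textbf{Keywords:} optimal dividends, barrier strategy, PDMP, HJB inequality, Gerber--Shiu function, running maximum

\noindent\textbf{Mathematics Subject Classification:} 93E20, 91G05

\section{Introduction}

A Cram\'er--Lundberg surplus with positive safety loading grows without bound unless part of it is paid out. De Finetti \cite{dF} proposed to choose the payments so as to maximize their expected present value up to ruin. The simplest candidate is a barrier strategy, which pays out whatever exceeds a fixed level. It is not always optimal, as Azcue and Muler \cite{AM} showed by an example. Conditions for its optimality in L\'evy models were found by Avram et al.\ \cite{APP,APP2} and Loeffen \cite{Loeffen}. Albrecher and Thonhauser \cite{AT} allowed the surplus to earn interest, and Feng et al.\ \cite{Feng} allowed a general surplus-dependent premium.

Marciniak and Palmowski \cite{MP} combined such a premium with a penalty at ruin. Their main theorem \cite[Thm.~4.3]{MP} concerns claims with a density and an explicit level $a^*$, understood to be finite. It says that the barrier strategy at $a^*$ is optimal if and only if its value $v_{a^*}$ satisfies $(\cA-q)v_{a^*}\le0$ above $a^*$. Here $\cA$ is the generator of the surplus and $q$ is the discount rate.

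Their proof of sufficiency passes through the dynamic programming principle, a representation of the value function as the least stochastic supersolution, and a time discretization of strategies. The shortest earlier route known to us is the usual verification argument, as in \cite{APP,Loeffen} and \cite[Thm.~3.2]{Feng}. One applies It\^o's formula along the controlled surplus, treats continuous and lump-sum dividends separately, compensates the claims and localizes. For a candidate that is only absolutely continuous, as in \cite[Thm.~4.1]{MP}, one also approximates it by smooth functions \cite{AM,AT}. Necessity is proved in \cite{MP} by finding, through continuity, an interval on which the inequality fails and applying Dynkin's formula there. Saarinen \cite{Saarinen} argues in the same way for diffusions.

In this paper we replace both arguments. For sufficiency, we do not differentiate the candidate $m$ along the surplus path $y$. Between claims we use instead
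\[
m(M_t)-(M_t-y_t),\qquad M \text{ the running maximum of } y.
\]
However irregular the dividends are, $M$ is monotone and locally Lipschitz, and the dividends otherwise enter this expression linearly. Ordinary integration by substitution is therefore enough, even if $m$ is only absolutely continuous. For necessity, we keep the surplus at $x>a^*$ until the first claim and then return to the barrier strategy. This gains exactly $(\cA-q)v_{a^*}(x)/(q+\lambda)$, where $\lambda$ is the claim intensity. Under the assumptions of Section~\ref{sec:model}, which are weaker than those of \cite{MP}, the same proof decides the optimality of every finite barrier, for every claim distribution.

Several ingredients are borrowed. Proceeding one jump at a time is standard in the control of piecewise deterministic Markov processes (PDMP); see Davis \cite{Davis}. The closest use of it that we know is by Miao \cite[Prop.~3.2]{Miao}, who works with deterministic payment plans between claims and truncates at the $n$th claim in a renewal model. There the deterministic problem is solved for exponential claims by a concavity argument. The expression $\Lambda_a$ below is the one used to construct band strategies in \cite{AM}. Our derivation of the barrier formula follows the reasoning behind the dividends--penalty identity of Gerber et al.\ \cite{GLY}, and the proof of Theorem~\ref{suff} is Loeffen's \cite{Loeffen}. Functions of a path and its maximum that are affine in the path are familiar from Az\'ema and Yor \cite{AY}, but we have not seen them used for verification in this problem.

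Section~\ref{sec:model} describes the model, and Section~\ref{sec:pre} the first-claim decomposition and the exit functions. The results are stated in Section~\ref{sec:main}, illustrated in Section~\ref{sec:ex} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} concludes. No result of \cite{MP} is used.

\section{The Model}\label{sec:model}

Claims arrive at the epochs $\sigma_1<\sigma_2<\cdots$ of a Poisson process $N$ with intensity $\lambda>0$. Their sizes $C_1,C_2,\dots$ are independent of $N$ and are i.i.d.\ copies of a positive random variable $C$ with distribution function $F$. Without dividends, the surplus with initial capital $x\ge0$ is, up to ruin,
\[
R_t=x+\int_0^tp(R_s)\,ds-\sum_{k=1}^{N(t)}C_k .
\]
We make three assumptions throughout.
\begin{itemize}
\item[(A1)] The discount rate $q$ is positive. We write $\rho:=q+\lambda$.
\item[(A2)] The premium rate $p:[0,\infty)\to(0,\infty)$ is continuous, and $\theta(x):=\int_0^x dz/p(z)\to\infty$ as $x\to\infty$.
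\item[(A3)] The penalty $w:(-\infty,0)\to(-\infty,0]$ is Borel, and $\omega(x):=\E[w(x-C)\I_{\{C>x\}}]$ satisfies $K:=\sup_{x\ge0}|\omega(x)|<\infty$.
\end{itemize}
By (A2), the claim-free trajectory $r^x_t=\theta^{-1}(\theta(x)+t)$ of $R$ exists for all $t\ge0$.

\begin{remark}
The assumptions of \cite{MP} imply these. There $p$ is positive and absolutely continuous, and $\int_0^\infty e^{-qt}p(r_t^x)\,dt<\infty$. Since $p(r^x_t)\,dt=dr^x_t$ and $r^x$ is unbounded, this excludes both $q=0$ and explosion. The bound imposed there on $\E[-w(x-C)\mid C>x]$ gives (A3).
\end{remark}

We use the completed natural filtration $(\mathcal F_t)$ of the claim process, which is right-continuous \cite[Thm.~I.31]{Protter}. A strategy $\pi$ has cumulative dividends $L$ and regulated surplus
\[
X_t=x+\int_0^tp(X_s)\,ds-\sum_{k=1}^{N(t)}C_k-L_t ,
\]
both adapted and stopped at the ruin time $T:=\inf\{t\ge0:X_t<0\}$. The process $L$ is non-decreasing and right-continuous, with $L_{0-}=0$. The strategy is \emph{admissible} if dividends do not cause ruin: when $T$ is finite, it is a claim epoch and nothing is paid at $T$. Its value, and the value function, are
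\[
v_\pi(x):=\E_x\Big[\int_{[0,T)}e^{-qt}\,dL_t+e^{-qT}w(X_T)\I_{\{T<\infty\}}\Big],
\qquad v(x):=\sup_{\pi\text{ admissible}}v_\pi(x).
\]
We put $v_\pi=w$ on $(-\infty,0)$, and call $\pi$ \emph{optimal} if $v_\pi(x)=v(x)$ for all $x\ge0$. The penalty term is always finite. Indeed, $C_n$ is independent of $\sigma_n$ and of everything before it, so
\begin{equation}\label{pen}
\E_x\big[e^{-qT}|w(X_T)|\I_{\{T<\infty\}}\big]
=\sum_{n\ge1}\E_x\big[e^{-q\sigma_n}|\omega(X_{\sigma_n-})|\I_{\{T\ge\sigma_n\}}\big]
\le K\sum_{n\ge1}(\lambda/\rho)^n<\infty .
\end{equation}

\section{Preliminaries}\label{sec:pre}

Let $m$ be a Borel function that is locally bounded on $[0,\infty)$ and equal to $w$, or to $0$, on $(-\infty,0)$. Put
\[
Qm(x):=\E\,m(x-C),\qquad x\ge0 .
\]
By (A3), $Qm$ is locally bounded. It is bounded below if $m$ is bounded below on $[0,\infty)$.

An admissible strategy splits at the first claim as follows.

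\smallskip
(a) \emph{Before $\sigma_1$ it is deterministic}, because $\{\sigma_1>t\}$ is an atom of $\mathcal F_t$. Thus $(X,L)=(y,\ell)$ on $[0,\sigma_1)$, where $\ell$ is a non-decreasing right-continuous function with $\ell_{0-}=0$, and
\begin{equation}\label{path}
y_t=x+\int_0^tp(y_s)\,ds-\ell_t\ge0,\qquad t\ge0 .
\end{equation}
As $y$ has countably many jumps, the capital left by the first claim is $Y=y_{\sigma_1}-C_1$ a.s. For $m$ bounded below on $[0,\infty)$, integrating over $(\sigma_1,C_1)$ gives
\begin{equation}\label{first}
\E_x\Big[\int_{[0,\sigma_1)}e^{-qt}\,dL_t+e^{-q\sigma_1}m(Y)\Big]
=\int_{[0,\infty)}e^{-\rho t}\big(d\ell_t+\lambda Qm(y_t)\,dt\big).
\end{equation}

(b) \emph{Given $(\sigma_1,C_1)$, if $Y\ge0$, the payments from time $\sigma_1$ on form an admissible strategy for the capital $Y$.} Indeed, the later claims form an independent copy of the claim process, and $(X_t,L_t)$ is a.s.\ a measurable function of the claims up to time $t$. By Fubini's theorem we may freeze $(\sigma_1,C_1)$ in these functions for all rational $t$ at once. Right-continuity takes care of the other $t$.

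\smallskip
Let $\tau_a^+:=\inf\{t\ge0:R_t\ge a\}$ and $\tau_0^-:=\inf\{t\ge0:R_t<0\}$. For $x\ge0$ define
\[
W(x):=\frac1{\E_0\big[e^{-q\tau_x^+}\I_{\{\tau_x^+<\tau_0^-\}}\big]},\qquad
G(x):=\E_x\big[e^{-q\tau_0^-}w(R_{\tau_0^-})\I_{\{\tau_0^-<\infty\}}\big],
\]
and put $W=0$ and $G=w$ on $(-\infty,0)$. These are the functions $W_q$ and $G_{q,w}$ of \cite{MP}. The event $\{\sigma_1>\theta(x)\}$ shows that $W(x)$ is finite, and $G$ is bounded on $[0,\infty)$ by \eqref{pen}. Since $R$ has no upward jumps, the strong Markov property at $\tau_x^+$ gives
\begin{equation}\label{exit}
\E_x\big[e^{-q\tau_a^+}\I_{\{\tau_a^+<\tau_0^-\}}\big]=\frac{W(x)}{W(a)},\qquad 0\le x\le a .
\end{equation}
In particular $W$ is non-decreasing, with $W(0)=1$.

\section{Main Results}\label{sec:main}

Let $m$ be as in Section~\ref{sec:pre} and locally absolutely continuous on $[0,\infty)$, with a real-valued Borel density $m'$. The generator of $R$, stopped at ruin, acts by $\cA m=pm'+\lambda(Qm-m)$, so that
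\[
(\cA-q)m=pm'+\lambda Qm-\rho m .
\]
As in \cite{MP}, we say that $m$ is in the domain of $\cA$ if $\E_x\sum_{\sigma_i\le t\wedge\tau_0^-}|m(R_{\sigma_i})-m(R_{\sigma_i-})|$ is finite for all $x,t\ge0$. The Hamilton--Jacobi--Bellman (HJB) inequalities are
\begin{equation}\label{HJB}
m'(x)\ge1\quad\text{and}\quad(\cA-q)m(x)\le0\quad\text{for }x\ge0,\qquad m=w\quad\text{on }(-\infty,0).
\end{equation}

\begin{theorem}[Verification Theorem]\label{ver}
If $m$ is locally absolutely continuous on $[0,\infty)$ and satisfies \eqref{HJB}, then $v\le m$ on $[0,\infty)$. In particular, an admissible strategy whose value is such a function is optimal.
\end{theorem}

No growth condition on $m$ is needed. The version in \cite{MP}, which has a slightly smaller class of strategies and omits $x=0$ from \eqref{HJB}, has the same proof; see Remark~\ref{rem:strict}.

\begin{lemma}\label{WG}
The functions $W$ and $G$ are locally Lipschitz on $[0,\infty)$, with densities
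\begin{equation}\label{dens}
W':=\frac{\rho W-\lambda QW}{p}>0,\qquad G':=\frac{\rho G-\lambda QG}{p}.
\end{equation}
If $F$ has a density, then $H:=(1-G')/W'$ is upper semicontinuous. If moreover $\omega$ is continuous, then so are $W'$, $G'$ and $H$.
\end{lemma}

We take \eqref{dens} as the definition of $W'$ and $G'$, and hence of $H$, at \emph{every} $x\ge0$ and for every $F$. In \cite{MP}, where $H$ is written $H_q'$, the functions $W$ and $G$ are treated as $C^1$ solutions of $(\cA-q)m=0$. For such solutions \eqref{dens} gives the ordinary derivatives.

For $a\in[0,\infty)$, the barrier strategy $\pi_a$ pays $(x-a)^+$ at once. Afterwards it pays at rate $p(a)$ while the surplus equals $a$, and nothing otherwise. Write $v_a:=v_{\pi_a}$.

\begin{theorem}\label{bar}
For every $a\in[0,\infty)$, the function $v_a$ is in the domain of $\cA$, and
\begin{equation}\label{va}
v_a(x)=\begin{cases}H(a)W(x)+G(x),&x\le a,\\ x-a+v_a(a),&x>a.\end{cases}
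\end{equation}
\end{theorem}

The corresponding density, which is continuous when $W'$ and $G'$ are, is
\begin{equation}\label{vap}
v_a'(x)=\begin{cases}1+W'(x)\big(H(a)-H(x)\big),&0\le x\le a,\\ 1,&x>a.\end{cases}
\end{equation}
The candidate barrier of \cite{MP} is
\[
a^*:=\sup\{a\ge0: H(a)\ge H(x)\text{ for all }x\ge0\}.
\]
To speak of $\pi_{a^*}$ presupposes, here as there, that this set is non-empty and bounded. We then say that $a^*$ is finite. The last assertion of the next theorem, together with the domain statement in Theorem~\ref{bar}, is \cite[Thm.~4.3]{MP}.

\begin{theorem}\label{main}
For every $a\in[0,\infty)$ the following are equivalent:
\begin{itemize}
\item[(i)] $\pi_a$ is optimal;
\item[(ii)] $\Lambda_a(x):=p(x)+\lambda Qv_a(x)-\rho v_a(x)\le0$ for all $x\ge0$;
\item[(iii)] $H(x)\le H(a)$ for $0\le x\le a$, and $(\cA-q)v_a(x)\le0$ for $x>a$.
\end{itemize}
In particular, if $F$ has a density and $a^*$ is finite, then $\pi_{a^*}$ is optimal if and only if
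\[
(\cA-q)v_{a^*}(x)\le0\qquad\text{for all }x>a^* .
\]
\end{theorem}

The sufficient condition \cite[Thm.~4.4]{MP} is the case $a=a^*$ of the following consequence.

\begin{theorem}\label{suff}
If $a\in[0,\infty)$ maximizes $H$ and $H$ is non-increasing on $[a,\infty)$, then $\pi_a$ is optimal.
\end{theorem}

\section{Examples}\label{sec:ex}

Condition (ii) contains no derivative, and it can sometimes be checked without finding $W$ or $G$. Take $w=0$ and $p(x)=c+\epsilon x$, with $c>0$ and $0\le\epsilon\le q$. Under $\pi_0$ the first claim causes ruin, so $v_0(x)=x+c/\rho$ and
\[
\Lambda_0(x)=(\epsilon-\rho)x+\lambda\E\big[(x-C+c/\rho)\I_{\{C\le x\}}\big].
\]

\subsection{Exponential Claims}
If $C$ is exponential with mean $1/\mu$, then $\Lambda_0(x)=(\epsilon-q)x+\lambda(c/\rho-1/\mu)(1-e^{-\mu x})$. This function vanishes at $0$ and is non-increasing or concave. Hence $\pi_0$ is optimal if and only if $\Lambda_0'(0)\le0$, that is,
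\begin{equation}\label{zero}
\lambda\mu c\le\rho(\rho-\epsilon).
\end{equation}
This agrees with \cite[Thm.~3.7]{Feng}.

\subsection{Claims of Fixed Size}
Let $C\equiv1/\mu$, so that $F$ has no density. For $x<1/\mu$ we have $\Lambda_0(x)=(\epsilon-\rho)x\le0$. For $x\ge1/\mu$ we have $\Lambda_0(x)=(\epsilon-q)x+\lambda(c/\rho-1/\mu)$, which is largest at $x=1/\mu$. So again $\pi_0$ is optimal if and only if \eqref{zero} holds.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Verification Theorem \ref{ver}}

The main step is deterministic. It uses the substitution rule
\[
\int_{M_0}^{M_t}g(z)\,dz=\int_0^tg(M_s)M_s'\,ds,
\]
valid for integrable $g$ and non-decreasing absolutely continuous $M$ \cite[Ch.~7]{Rudin}.

\begin{lemma}\label{key}
If $m$ is as in Theorem~\ref{ver} and $(y,\ell)$ is as in \eqref{path}, then
\[
\int_{[0,\infty)}e^{-\rho t}\big(d\ell_t+\lambda Qm(y_t)\,dt\big)\le m(x).
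\]
\end{lemma}

\begin{proof}
Put
\[
M_t:=x\vee\sup_{s\le t}y_s,\qquad Z_t:=m(M_t)-M_t+y_t,\qquad Z_{0-}:=m(x).
\]
Since $m'\ge1$, we have $Z_t\ge m(y_t)\ge m(0)$. By \eqref{path},
\[
M_t\le M_{t+h}\le\max\Big\{M_t,\;y_t+\int_t^{t+h}p(y_s)\,ds\Big\},\qquad h>0 .
\]
So $M$ is locally Lipschitz, with $M_0=x$. Wherever $M_t'$ exists, it is $0$ if $y_t<M_t$, and by the right-continuity of $y$ it is at most $p(y_t)$ if $y_t=M_t$. In both cases
\[
\big(m'(M_t)-1\big)M_t'\le\big(m'(y_t)-1\big)p(y_t).
\]
The substitution rule, \eqref{path} and \eqref{HJB} now give, as measures on $[0,\infty)$,
\begin{align*}
dZ_t+d\ell_t&=\big[\big(m'(M_t)-1\big)M_t'+p(y_t)\big]\,dt\\
&\le p(y_t)m'(y_t)\,dt\le\big[\rho Z_t-\lambda Qm(y_t)\big]\,dt .
\end{align*}
Multiply by $e^{-\rho t}$ and integrate over $[0,u]$:
\[
\int_{[0,u]}e^{-\rho t}\big(d\ell_t+\lambda Qm(y_t)\,dt\big)\le m(x)-e^{-\rho u}Z_u\le m(x)-e^{-\rho u}m(0).
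\]
As $Qm$ is bounded below, we may let $u\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ver}]
Put $\sigma_0=0$, and count only what happens up to the $n$th claim:
\[
v_\pi^n(x):=\E_x\Big[\int_{[0,T\wedge\sigma_n)}e^{-qt}\,dL_t+e^{-qT}w(X_T)\I_{\{T\le\sigma_n\}}\Big].
\]
We show by induction that, for all admissible $\pi$ and all $x\ge0$,
\[
v^n_\pi(x)\le m(x)+\delta_n,\qquad\delta_n:=|m(0)|(\lambda/\rho)^n .
\]
For $n=0$ this holds because $v^0_\pi=0$ and $m(x)\ge m(0)$. Assume it for $n$, and condition on the first claim. If $Y<0$, the remaining payoff is $w(Y)=m(Y)$. If $Y\ge0$, its conditional expectation is at most $m(Y)+\delta_n$, by (b). Hence, by \eqref{first} and Lemma~\ref{key},
\[
v_\pi^{n+1}(x)\le\E_x\Big[\int_{[0,\sigma_1)}e^{-qt}\,dL_t+e^{-q\sigma_1}\big(m(Y)+\delta_n\big)\Big]\le m(x)+\delta_{n+1}.
\]
Finally $\delta_n\to0$, and $v^n_\pi(x)\to v_\pi(x)$ by monotone convergence in each of the two terms, the second being finite by \eqref{pen}.
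\end{proof}

\subsection{Proof of Lemma \ref{WG}}

Fix $x\ge0$ and start $R$ at $0$. It reaches $x$ at time $\theta(x)$ unless a claim comes first. Apply the Markov property at $\sigma_1\wedge\theta(x)$ to the definition of $G$, and to \eqref{exit} with upper level $x$. After the substitution $t=\theta(z)$ we get, for both $\varphi=G$ and $\varphi=W$,
\[
\varphi(0)=e^{-\rho\theta(x)}\varphi(x)+\lambda\int_0^xe^{-\rho\theta(z)}\frac{Q\varphi(z)}{p(z)}\,dz .
\]
The integrand is locally bounded. Solving for $\varphi(x)$ shows that $\varphi$ is locally Lipschitz with density \eqref{dens}. Since $W$ is non-decreasing, $QW\le W$, and so $W'\ge qW/p>0$.

Now let $F$ have a density $f$. By bounded convergence, $QW$ and $QG-\omega$ are continuous, and hence so are $W'$ and $G'+\lambda\omega/p$. Moreover, $\omega$ is the decreasing limit of the functions
\[
x\mapsto\int_0^\infty\max\{w(-u),-n\}\,f(x+u)\,du,
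\]
which are continuous because translation is continuous in $L^1$. So $\omega$ is upper semicontinuous. Both remaining assertions follow. \qed

\subsection{The Value of a Barrier Strategy}

\begin{proof}[Proof of Theorem~\ref{bar}]
The second line of \eqref{va} follows from the definition of $\pi_a$. On $[0,a]$ the function $v_a$ is bounded, by \eqref{pen} and because the dividend rate is at most $p(a)$.

Started in $[0,a]$, the regulated surplus agrees with $R$, and nothing is paid, until $\tau_a^+\wedge\tau_0^-$. The penalties on $\{\tau_0^-<\tau_a^+\}$ therefore cancel in $v_a-G$. By the strong Markov property and \eqref{exit},
\[
v_a-G=\kappa W\quad\text{on }(-\infty,a],\qquad\kappa:=\frac{v_a(a)-G(a)}{W(a)} .
\]
Started at $a$, the strategy has $y_t=a$ and $\ell_t=p(a)t$. So \eqref{first} with $m=v_a$ gives
\begin{equation}\label{ata}
\rho v_a(a)=p(a)+\lambda Qv_a(a).
\end{equation}
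By \eqref{dens}, this says that $\kappa W'(a)+G'(a)=1$, that is, $\kappa=H(a)$.

By \eqref{va}, $v_a$ is locally Lipschitz on $[0,\infty)$. Before ruin and up to time $t$, the process $R$ stays in $[0,r_t^x]$. The expectation in the definition of the domain of $\cA$ is thus at most $\lambda t\big(2\sup_{[0,r^x_t]}|v_a|+K\big)$, which is finite.
\end{proof}

\subsection{Proofs of the Conditions for Optimality}

\begin{proof}[Proof of Theorem~\ref{main}]
By definition,
\[
\Lambda_a=(\cA-q)v_a+p\,(1-v_a').
\]
The first term vanishes on $[0,a]$, by \eqref{dens} and \eqref{va}. The second vanishes on $(a,\infty)$. In view of \eqref{vap}, each of (ii) and (iii) is therefore equivalent to \eqref{HJB} for $m=v_a$. By Theorem~\ref{ver}, they imply (i).

Conversely, assume (i) and fix $x\ge0$. Starting from $x$, pay dividends at rate $p(x)$ until the first claim, and follow $\pi_a$ from then on. By \eqref{first}, this admissible strategy is worth
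\[
\frac{p(x)+\lambda Qv_a(x)}{\rho}=v_a(x)+\frac{\Lambda_a(x)}{\rho}.
\]
Since $\pi_a$ is optimal, $\Lambda_a(x)\le0$. This proves (ii).

If $F$ has a density, the maximizers of $H$ form a closed set by Lemma~\ref{WG}. So a finite $a^*$ is one of them, and the first half of (iii) holds for $a=a^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{suff}]
Fix $b>a$ and put $d:=v_a-v_b$. Then $d=0$ on $(-\infty,0)$ and $d(0)=H(a)-H(b)\ge0$. By \eqref{vap}, $d'(x)=W'(x)\big(H(a\vee x)-H(b)\big)\ge0$ on $[0,b]$. Hence $0\le Qd(b)\le d(b)$. Since $\Lambda_b(b)=0$ by \eqref{ata},
\[
(\cA-q)v_a(b)=\Lambda_a(b)-\Lambda_b(b)=\lambda Qd(b)-\rho d(b)\le0 .
\]
Thus condition (iii) of Theorem~\ref{main} holds.
\end{proof}

\begin{remark}\label{rem:strict}
We allow the surplus to rest at $0$, as it must if $\pi_0$ is to be admissible. Read literally, \cite{MP} requires $L_t-L_{t-}<X_{t-}$ before ruin, and imposes \eqref{HJB} only for $x>0$. The proofs cover this reading too. Such strategies satisfy $X_t>0$ for almost every $t<T$, and this property is inherited in (b). Lemma~\ref{key} uses only that $m'\ge1$ almost everywhere and that \eqref{HJB} holds at $y_t$ for almost every $t$. So $v_\pi\le m$ holds for these strategies without \eqref{HJB} at $0$. Also, for $x>a>0$, the competing strategy in the proof of Theorem~\ref{main} satisfies the strict inequality.
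\end{remark}

\section{Conclusions}\label{sec:concl}

Under (A1)--(A3), a finite barrier is optimal exactly when there is no level at which it pays to hold the surplus constant until the next claim. This contains the criterion of \cite{MP}. The proof does not need the monotonicity of $p$, the affine bound in the speed condition, the finiteness of $\E C$ or the convergence $R_t\to\infty$, all of which are assumed there. We have not treated the two further sufficient conditions \cite[Thms.~4.5 and 4.6]{MP}, which concern the shapes of the premium rate and the claim density. Our argument relies on the surplus being deterministic between isolated claims, so it does not apply as it stands to models with a Brownian component.

\end{document}
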